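# A short proof, with corrections, of the asymptotic mean squared error formula for double kernel local linear quantile regression

Claude

*Autonomous unpublished manuscript*

**Summary.** The double kernel local linear quantile estimator of Jones and Yu (2007) is a zero of a random monotone map. If such a zero is far from its linear approximation, then the map is far from that approximation's linear model on a whole disc. This observation gives a short derivation, under the original conditions, of the asymptotic mean squared error at an interior point. As in the original argument, this means the second moment of the estimator's linear term. The stated formula needs two corrections, both shown to be necessary. One derivative in the bias must be taken along the tangent to the quantile curve, and the remainder needs an extra term when both bandwidths are very small. For bounded kernels, a smooth conditional density and a restricted range of bandwidths, the expansion is also proved for the expected truncated squared error of the estimator itself.

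*Keywords:* Asymptotic bias; Bahadur representation; Kernel smoothing; Monotone estimating equations

## 1. Introduction

Jones and Yu (2007) estimate a conditional quantile by fitting a line locally, with a bandwidth $h$ in the covariate direction and a bandwidth $\sigma$ in the response direction. Their main theoretical result is a formula for the asymptotic mean squared error (MSE). (We refer throughout to the manuscript version of their paper, in which $h$ is written $h_1$.) Their outline proof expands the estimating equations, replaces a random Hessian by its mean, and refers to Yu (1997) and Yu and Jones (1998) for the moments of the resulting linear term. The variance of that Hessian is of order $1/(nh\sigma)$, rather than the stated $1/(nh)$. Completing the outline therefore requires $nh\sigma\to\infty$, as well as control of a Taylor remainder at a random point.

The shortest rigorous alternative known to us is the convexity method of Pollard (1991) and Hjort and Pollard (1993), used for single kernel quantile regression by Fan *et al.* (1994). There, one expands the criterion function, proves that pointwise convergence of random convex functions is uniform on compact sets, and then proves that uniformly close criteria have close minimisers. For smoothed *linear* quantile regression, Fernandes *et al.* (2021) obtain rates through uniform concentration of the Hessian.

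The present proof needs no Hessian, no preliminary consistency result and no uniform convergence of random functions. These are replaced by an inequality for one inner product, followed by Fubini's theorem. The geometric idea is borrowed from $L^\infty$ estimates for monotone maps in optimal transport; see Bouchitté *et al.* (2007), Goldman *et al.* (2019, Lemma 2.9) and, closest to our use, Gutiérrez and Montanari (2021, Lemma 4.1). All the moments then come from one Taylor expansion, by a version of the familiar calculation for kernel distribution function estimators (e.g. Azzalini, 1981).

The formula of Jones and Yu is false as stated, so what we prove is its corrected form. The inequality is given in Section 2. Section 3 covers the estimator (Section 3.1), its existence (Section 3.2), the main theorem (Section 3.3), examples which force the corrections (Section 3.4) and a supplementary result on truncated squared error (Section 3.5). Section 4 has some closing remarks. The whole proof of the main theorem consists of Section 2, Section 3.2 and Appendix A.

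## 2. The zeros of a random monotone map

Call $S:\mathbb R^2\to\mathbb R^2$ *monotone* if $\{S(t')-S(t)\}^T(t'-t)\ge0$ for all $t,t'$. Put

$$L=-S(0),\qquad \Delta(t)=S(t)-S(0)-t, \tag{2.1}$$

so that $S(t)=t-L+\Delta(t)$. If $\Delta$ vanished, $L$ would be the only zero of $S$.

**Lemma 1.** *Let $S$ be a random continuous monotone map and let $\delta,M>0$. Every zero of $S$ is within $4\delta$ of $L$, except on an event of probability at most*

$$P(|L|>M)+(3+M/\delta)^2\sup_{|t|\le M+3\delta}P\{|\Delta(t)|\ge\delta\}.$$

*Proof.* Suppose that $\hat t=L+(2\delta+\lambda)w$ is a zero, where $|w|=1$ and $\lambda\ge2\delta$. For any $t=L+2\delta w+v$ with $|v|\le\delta$, monotonicity gives $S(t)^T(\hat t-t)\le0$. Hence

$$|\Delta(t)|\,|\hat t-t|\ \ge\ (t-L)^T(\hat t-t)\ =\ 2\delta\lambda+(\lambda-2\delta)w^Tv-|v|^2\ \ge\ \delta(\lambda+\delta).$$

Since $|\hat t-t|\le\lambda+\delta$, we have $|\Delta(t)|\ge\delta$ on this whole disc. If also $|L|\le M$, the set $\{t:|t|\le M+3\delta,\ |\Delta(t)|\ge\delta\}$ therefore has area at least $\pi\delta^2$. By Fubini's theorem, its expected area is at most $\pi(M+3\delta)^2$ times the supremum in the statement. Markov's inequality completes the proof. $\square$

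The supremum is outside the probability, so $S$ need only be studied at one fixed point at a time.

## 3. The double kernel local linear quantile regression estimator

### 3.1. The method

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$. Write $f_X$ for the density of $X$, and $F(y|z)$, $f(y|z)$ and $q_\beta(z)$ for the conditional distribution function, density and $\beta$-quantile of $Y$ given $X=z$. Fix $0<\beta<1$ and an interior point $x$ of the support of $X$. Let $K$ and $g$ be symmetric probability densities and let $G$ be the distribution function of $g$. The estimator $\hat\mu$ is the first component of a solution $(\mu,\mu_1)$ of

$$\sum_{i=1}^n(X_i-x)^kK\Big(\frac{X_i-x}{h}\Big)\Big[G\Big\{\frac{\mu+\mu_1(X_i-x)-Y_i}{\sigma}\Big\}-\beta\Big]=0,\qquad k=0,1. \tag{3.1}$$

We use the abbreviations $N=nh$, $q=q_\beta(x)$, $q'=q_\beta'(x)$, $f_0=f(q|x)$ and

$$\mu_2(K)=\int u^2K(u)\,du,\quad \mu_2(G)=\int u^2g(u)\,du,\quad R(K)=\int K^2,\quad \kappa=\int G(1-G).$$

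Let $\zeta(u)=(1,\,u/\sqrt{\mu_2(K)})^T$, so that $\int K\zeta\zeta^T$ is the identity matrix, and put

$$U_i=(X_i-x)/h,\qquad Z_i=\zeta(U_i),\qquad e_i=Y_i-q-q'(X_i-x).$$

In terms of $t=(\mu-q,\ h\sqrt{\mu_2(K)}\,(\mu_1-q'))^T$, equations (3.1) say that $S(t)=0$, where

$$S(t)=\frac1{Nf_X(x)f_0}\sum_{i=1}^nK(U_i)Z_i\Big[G\Big(\frac{t^TZ_i-e_i}{\sigma}\Big)-\beta\Big]. \tag{3.2}$$

This map is continuous, and it is monotone because $K\ge0$ and $G$ is nondecreasing. The first component of $L=-S(0)$ is the *linear term*

$$L_1=\frac1{Nf_X(x)f_0}\sum_{i=1}^nK(U_i)\{\beta-G(-e_i/\sigma)\}.$$

### 3.2. Existence

The map $S$ is the gradient of a positive multiple of $\sum_iK(U_i)\rho\{(t^TZ_i-e_i)/\sigma\}$, where $\rho(v)=\int_0^v(G-\beta)$ tends to infinity as $|v|\to\infty$. This sum attains its minimum, and so (3.1) has a solution, as soon as two distinct $X_i$ receive positive weight. Under the conditions below, the number of observations with positive weight is binomial with mean at least a constant times $N$. A solution therefore exists with probability $1-O(e^{-cN})$ for some $c>0$.

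### 3.3. Theory

We work under the five conditions of Jones and Yu (2007), making explicit the smoothness that they leave unspecified.

1. $F(y|z)$ and $f_X(z)$ are twice continuously differentiable near $(z,y)=(x,q)$.
2. $f_X(x)>0$, and the conditional density is positive and bounded.
3. The conditional quantiles are unique.
4. Each bandwidth is a constant multiple of some power $n^{-\gamma}$ with $0<\gamma<1$.
5. The symmetric densities $K$ and $g$ have $R(K)$ and $\mu_2(G)$ finite, and $K$ vanishes outside $[-1,1]$.

These conditions do not make $E(\hat\mu-q)^2$ finite. With positive probability exactly two observations receive weight, and the fitted line then passes within $O(\sigma)$ of both. For Cauchy responses this gives an infinite second moment. (Compare Seifert and Gasser, 1996, for mean regression.) As in the appendix of Jones and Yu, the asymptotic MSE is therefore the second moment of the linear term.

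Let $F^{ab}$ denote $\partial^{a+b}F(y|z)/\partial z^a\partial y^b$ at $(z,y)=(x,q)$. Differentiating $F\{q_\beta(z)|z\}=\beta$ once gives $F^{10}+q'f_0=0$, and differentiating again gives

$$F^*\equiv F^{20}+2q'F^{11}+q'^2F^{02}=-f_0\,q_\beta''(x).$$

Define $r=h^2+\sigma^2+N^{-1/2}$ and

$$B=-\frac{\mu_2(K)h^2F^*+\mu_2(G)\sigma^2F^{02}}{2f_0},\qquad V=\frac{R(K)\{\beta(1-\beta)-\sigma f_0\kappa\}}{nh\,f_X(x)f_0^2}.$$

**Theorem 1.** *Assume Conditions 1–5, with $h\to0$, $\sigma\to0$ and $nh\to\infty$. Then (3.1) has a solution with probability tending to one, and any choice of solution satisfies*

$$\hat\mu-q=L_1+o_P(r). \tag{3.3}$$

*The asymptotic bias is $EL_1=B+o(h^2+\sigma^2)$, and the asymptotic MSE is*

$$EL_1^2=B^2+V+o\{h^4+\sigma^4+\sigma/(nh)\}+O(h/n). \tag{3.4}$$

*The term $O(h/n)$ can be omitted if $nh^3+\sigma/h^2\to\infty$, and in particular if $nh\sigma\to\infty$.*

The proof is in Appendix A. It does not use Condition 4, and it allows $\sigma$ to tend to zero arbitrarily fast.

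The linear term of Jones and Yu differs slightly from $L_1$. Its summands carry the extra factor $1-hU_if_X'(x)/f_X(x)$, and the sum carries a non-random factor $1+O(h^2)$. Since the part of order $h$ is odd in $U_i$, Step 2 of Appendix A gives (3.4) for their version too.

### 3.4. Examples

The formula of Jones and Yu is (3.4) with $F^{20}$ in place of $F^*$ and without $O(h/n)$. The two derivatives agree when $q'=0$, for instance. In general, both changes are needed.

*The bias.* Let $X$ be uniform on $(0,1)$ and $Y=bX+W$, with $W$ standard normal and independent of $X$. Take $\beta\ne1/2$, and write $\phi$ and $z_\beta$ for the density and $\beta$-quantile of $W$. Then $e_i=W_i-z_\beta$, so neither $\hat\mu-q$ nor the linear term depends on $b$. However, $F^{20}=-b^2z_\beta\phi(z_\beta)$. For $h=n^{-1/5}$ and $\sigma=n^{-1/4}$, the uncorrected formula would give

$$n^{4/5}\,\mathrm{MSE}\to\tfrac14\mu_2(K)^2b^4z_\beta^2+R(K)\beta(1-\beta)/\phi^2(z_\beta),$$

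which depends on $b$. This is a contradiction whether MSE refers to the estimator or to its linear term. By contrast, $F^*=0$ for every $b$.

*The remainder.* Let $Y$ be standard normal and independent of $X$, let $\beta=1/2$, and suppose that $f_X'(x)=0\ne f_X''(x)$. Then $L_1$ is exactly the linear term of Jones and Yu, and $EL_1=B=0$. In (A.5) below, $\tau$ does not depend on its argument, so expanding $f_X$ gives

$$EL_1^2-V=\Big\{\frac{f_X''(x)\int u^2K^2(u)\,du}{8f_X^2(x)f_0^2}+o(1)\Big\}\frac hn+O(\sigma^2/N).$$

For $h=n^{-2/5}$ and $\sigma=n^{-9/10}$ this has exact order $n^{-7/5}$, whereas $h^4+\sigma^4+\sigma/N=O(n^{-3/2})$.

### 3.5. Truncated squared error

Relation (3.3) alone does not transfer the smaller terms of (3.4) to the estimator. Although the original argument does not attempt this, Lemma 1 is strong enough to do it for a wide range of bandwidths. Let

$$T=E\min\{(\hat\mu-q)^2,1\},$$

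where $\hat\mu$ is any measurable choice of solution, defined arbitrarily when there is none.

**Theorem 2.** *In addition to Conditions 1–5, suppose that $K$ and $g$ are bounded and that $f(y|z)$ is twice continuously differentiable near $(x,q)$. Then $T=B^2+V+o(r^2)$. If either $nh^5$ is bounded away from zero or $nh\sigma^3\to\infty$, then*

$$T=B^2+V+o\{h^4+\sigma^4+\sigma/(nh)\}.$$

The proof is in Appendix B. The first alternative covers the usual choice $h\propto n^{-1/5}$ with every $\sigma$ allowed by Condition 4.

## 4. Closing remarks

The part of $B$ due to smoothing in the covariate is $\frac12\mu_2(K)h^2q_\beta''(x)$. This is the bias of single kernel local linear quantile regression (Fan *et al.*, 1994), whereas the expression involving $F^{20}$ belongs to the earlier double kernel estimator of Yu and Jones (1998). The two double kernel methods are therefore not equivalent to first order in general. This may explain some of the differences seen in the simulations of Jones and Yu (2007), although we have not investigated that.

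We do not claim the finer remainder in Theorem 2 when $nh^5\to0$ and $nh\sigma^3$ stays bounded. Theorem 1 and the first assertion of Theorem 2 do cover that range.

## Appendix A: proof of Theorem 1

Existence was shown in Section 3.2.

*Step 1: one Taylor expansion.* Given $X_i=x+s$, the residual $e_i$ has distribution function $H(s,y)=F(q+q's+y\,|\,x+s)$. Since $F^{10}+q'f_0=0$, there is a constant $c_0$ such that, for small $s$ and all $y$,

$$H(s,y)=\beta+f_0y+\tfrac12F^*s^2+c_0sy+\tfrac12F^{02}y^2+(s^2+y^2)\varepsilon(s,y). \tag{A.1}$$

Here $\varepsilon$ tends to zero at the origin, and it is bounded because $0\le H\le1$.

For $k=1,2$, let $\xi_k$ be the maximum of $k$ independent draws from $g$, independent of the data. Its distribution function is $G^k$. Thus $E\xi_1=0$, $E\xi_2=\int(G-G^2)=\kappa$ and $E\xi_2^2\le2\mu_2(G)$. Moreover,

$$m_k(s,y)\equiv E\Big\{G^k\Big(\frac{y-e_i}\sigma\Big)\Big|X_i=x+s\Big\}=EH(s,y-\sigma\xi_k),$$

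since both sides equal $P(e_i+\sigma\xi_k\le y\,|\,X_i=x+s)$. Insert (A.1) and apply dominated convergence to its last term. As $(s,y,\sigma)\to0$,

$$m_1(s,y)=\beta+f_0y+\tfrac12\{F^*s^2+\mu_2(G)F^{02}\sigma^2\}+o(|y|+s^2+\sigma^2), \tag{A.2}$$

$$\tau(s)\equiv m_2(s,0)-2\beta m_1(s,0)+\beta^2=\beta(1-\beta)-\sigma f_0\kappa+O(s^2+\sigma^2). \tag{A.3}$$

*Step 2: the linear term.* By (A.2), the symmetry of $K$ and $\int K\zeta\zeta^T=I$, as $(t,h,\sigma)\to0$,

$$\begin{aligned}ES(t)&=\int K(u)\zeta(u)\,\frac{m_1\{hu,t^T\zeta(u)\}-\beta}{f_0}\,\frac{f_X(x+hu)}{f_X(x)}\,du\\&=t-(B,0)^T+o(|t|+h^2+\sigma^2).\end{aligned} \tag{A.4}$$

Setting $t=0$ gives the bias. By independence,

$$EL_1^2=\Big(1-\frac1n\Big)(EL_1)^2+\frac1{Nf_X^2(x)f_0^2}\int K^2(u)\,\tau(hu)f_X(x+hu)\,du. \tag{A.5}$$

The first term is $B^2+o(h^4+\sigma^4)$. By symmetry, $\int K^2(u)f_X(x+hu)\,du=R(K)f_X(x)+O(h^2)$, so (A.3) shows that the second term is $V+O\{(h^2+\sigma^2)/N\}$. This proves (3.4). The final assertion of the theorem follows from

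$$\frac{h^4+\sigma/N}{h/n}=nh^3+\frac\sigma{h^2}\ge2(nh\sigma)^{1/2}.$$

*Step 3: the remainder.* For a bounded function $D_i=D(X_i,Y_i)$, independence gives

$$\operatorname{tr}\operatorname{Var}\Big\{\frac1N\sum_iK(U_i)Z_iD_i\Big\}\le\frac CN\sup_{|s|\le h}E(D_i^2|X_i=x+s), \tag{A.6}$$

with $C$ not depending on $D$. Taking $D_i=\beta-G(-e_i/\sigma)$ and using (A.4), we get $E|L|^2=O(r^2)$.

Now fix $a,A>0$. The following bounds are uniform over non-random $t$ with $|t|\le(A+3a)r$. By (A.4), $E\Delta(t)=o(r)$. To bound the variance of $\Delta(t)$, take

$$D_i=G\{(t^TZ_i-e_i)/\sigma\}-G(-e_i/\sigma).$$

Given $X_i$, this has constant sign and modulus at most one. Hence $E(D_i^2|X_i)\le|E(D_i|X_i)|=O(r)$ when $|X_i-x|\le h$, by (A.2). Since $1/N\le r^2$, (A.6) gives

$$E|\Delta(t)|^2=o(r^2)+O(r/N)=o(r^2).$$

Apply Lemma 1 with $\delta=ar$ and $M=Ar$. By Chebyshev's inequality, every solution has $|\hat\mu-q-L_1|\le4ar$ outside an event of probability at most $C'/A^2+o(1)$, where $C'$ does not depend on $A$. As $a$ and $A$ are arbitrary, (3.3) follows. $\square$

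## Appendix B: proof of Theorem 2

We repeat Step 3 with Bernstein's inequality (Boucheron *et al.*, 2013, Chapter 2). This states that a sum $\Sigma$ of independent centred variables, each bounded in modulus by $b$ and with total variance at most $v$, satisfies $P(|\Sigma|\ge y)\le2\exp[-y^2/\{2(v+by/3)\}]$. With $\ell=\log^2n\ge1$, it gives

$$P\{|\Sigma|\ge\ell(\sqrt v+b)\}\le2e^{-\ell/3}. \tag{B.1}$$

Put

$$\eta=h+r+\{N(\sigma+r)\}^{-1/2},\qquad M=\ell^2r,\qquad\delta=\ell^5r\eta.$$

By Condition 4, $n^{-1/2}\le\eta\le n^{-c}$ for some $c>0$ and all large $n$. In particular, $3\delta\le M$ eventually.

The conditional density is bounded, and twice continuously differentiable near $(x,q)$. Hence $H_y(s,y)=f_0+F^{02}y+O(|s|+y^2)$ for small $s$ and all $y$. It follows that, for $|y|\le1$,

$$m_1(s,y)-m_1(s,0)=\int_0^yEH_y(s,u-\sigma\xi_1)\,du=y\{f_0+O(|s|+|y|+\sigma^2)\}.$$

Uniformly in $|t|\le2M$, we therefore have $E\Delta(t)=O\{|t|(h+|t|+\sigma^2)\}=O(\ell^4r\eta)$.

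For $|X_i-x|\le h$, the increments $D_i$ of Step 3 satisfy $E(|D_i|\,|X_i)=O(\ell^2r)$. Because $g$ is bounded, they also satisfy

$$|D_i|\le\min(1,C|t|/\sigma)=O\{\ell^2r/(\sigma+r)\}.$$

By (A.6), each component of $\Delta(t)$ has variance $O(\ell^4r^2\eta^2)$. Its centred summands are $O(1/N)=O(r\eta)$, because $K$ is bounded. Thus (B.1) gives $P\{|\Delta(t)|\ge\delta\}\le4e^{-\ell/3}$ for large $n$. Likewise $P(|L|>M)\le4e^{-\ell/3}$, since $E|L|^2=O(r^2)$.

Now $(3+M/\delta)^2=O(n)$. By Lemma 1 and Section 3.2, outside an event whose probability is smaller than every power of $1/n$, a solution exists and

$$|L_1|\le M,\qquad|\hat\mu-q-L_1|\le4\delta.$$

On the exceptional event, the loss is at most one and $L_1^2=O(h^{-2})$. Therefore

$$T=EL_1^2+O(M\delta)=EL_1^2+O(\ell^7r^2\eta).$$

Using (3.4), $r^2\le3(h^4+\sigma^4+1/N)$, $h/n\le\eta/N$ and $\ell^7\eta\to0$, we obtain

$$T=B^2+V+o(h^4+\sigma^4+\sigma/N)+O(\ell^7\eta/N).$$

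The last term is $o(1/N)$. It is thus always $o(r^2)$, and it is $o(h^4)$ when $nh^5$ is bounded away from zero.

Finally, suppose that $\omega=N\sigma^3\to\infty$. Since $\eta=O\{h+\sigma^2+(N\sigma)^{-1/2}\}$,

$$\frac\eta N=O\Big\{\omega^{-1/4}(h^4)^{1/4}\Big(\frac\sigma N\Big)^{3/4}+(\sigma+\omega^{-1/2})\frac\sigma N\Big\}=O\Big\{(\sigma+\omega^{-1/4})\Big(h^4+\frac\sigma N\Big)\Big\}.$$

By Condition 4, $\sigma+\omega^{-1/4}$ decays as a power of $n$, and so absorbs the factor $\ell^7$. $\square$
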